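# The sieve bootstrap smooths itself: total variation, quantiles and cube-root estimators

Claude

*Autonomous unpublished manuscript*

The autoregressive sieve bootstrap draws its innovations from finitely many residuals. We show that it is nevertheless consistent in total variation. Let the data be an invertible linear process whose i.i.d. innovations have four moments and a density of bounded variation, and whose coefficients satisfy $\sum j|\psi_j|<\infty$. Let the order $p\le n^{1/30}$ be non-random and divergent, or chosen by the AIC from a growing range. Then the law of $p$ consecutive values of the stationary bootstrap process approaches the true law in total variation. The law of $p+1$ values is always singular.

Under a further condition on the characteristic function and the coefficients, which excludes white noise, we obtain two results for statistics of the whole sample. The sieve bootstrap is consistent for a class of cube-root estimators containing Chernoff's mode, for orders up to $o((n/\log n)^{1/4})$. For ARMA processes and suitable orders, it estimates the distribution and the variance of a sample quantile, at a point of positive density, with error $n^{-1/2}$ up to logarithms. The procedure is not modified and no bandwidth is used.

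*Keywords:* absolute continuity; Akaike information criterion; AR($\infty$); Bernoulli convolution; cube-root asymptotics; linear process; sample quantile; total variation

## 1. Introduction

Efron's bootstrap and the blockwise bootstrap of Künsch (1989) only return values that were observed. Their total variation distance from a continuous distribution therefore equals one. This is harmless for smooth statistics, but it is costly for statistics that depend on the local shape of the distribution.

For a sample quantile, Efron's bootstrap has error of order $n^{-1/4}$ (Singh 1981; Hall and Martin 1988). For rapidly mixing sequences, Kuffner *et al.* (2017) obtain the rate $n^{-1/4+\kappa}$ for the blockwise bootstrap, and $n^{-1/3+\kappa}$ for an optimally tuned hybrid with subsampling, for any $\kappa>0$. For the cube-root estimators of Kim and Pollard (1990), Efron's bootstrap is inconsistent (Abrevaya and Huang 2005; Léger and MacGibbon 2006). The usual remedies smooth the data, reduce the resample size or reshape the criterion; cf. Hall *et al.* (1989) and Cattaneo *et al.* (2020).

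The sieve bootstrap (Kreiss 1992; Bühlmann 1997) fits an autoregression of growing order and resamples its residuals. Its theory has largely been developed for smooth statistics; see Choi and Hall (2000) and Kreiss *et al.* (2011). To treat empirical processes, Bickel and Bühlmann (1999) smooth the residuals with a kernel. Two features of Bühlmann (1997) suggest that more is true. He points out that the procedure generates new values. He also finds that it tends to beat the blockwise bootstrap for the sample median, a statistic which his theorems do not cover.

We show that the autoregressive recursion removes the discreteness of the residuals. For a linear process whose innovation density has bounded variation, and for fitted orders $p\le n^{1/30}$, the bootstrap estimates the probabilities of *all* Borel events involving $p$ consecutive observations, uniformly (Theorem 3.1). The number $p$ is exact. The theorem holds even for independent data, where the smoothing comes entirely from the estimation errors in the coefficients.

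When the data are dependent, the smoothing is much stronger (Theorem 3.2). This gives a nearly parametric rate for quantiles (Theorem 3.3) and consistency for cube-root estimators (Theorem 3.4). These gains use linearity, which the results for the blockwise bootstrap do not assume.

The bootstrap law is a multivariate relative of a Bernoulli convolution. Such laws can be singular (Erdős 1939), and absolute continuity is typically proved for almost every value of a free parameter (Solomyak 1995; Jordan *et al.* 2007). Those results do not apply here: the atoms and the linear map are functions of the same data, the dimension grows, and we need closeness to a given density. Our count of exceptional frequencies is in the spirit of Erdős (1940).

The closest statistical work that we know is Schick and Wefelmeyer (2007). They estimate the marginal density of a dependent linear process at rate $n^{-1/2}$ by convolving two kernel estimators. Theorem 3.2 rests on the same gain from convolution, which the sieve bootstrap obtains without a kernel.

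Section 2 recalls the procedure, Section 3 states the results and Section 4 gives examples. All proofs are in Section 5.

## 2. Definition of the sieve bootstrap

We observe $X_1,\dots,X_n$ from

$$X_t-\mu=\sum_{j\ge0}\psi_j\varepsilon_{t-j},\qquad \psi_0=1. \tag{2.1}$$

Write $\Psi(z)=\sum\psi_jz^j$ and $\Phi(z)=1/\Psi(z)=\sum\phi_jz^j$. Let $R$ be the autocovariance function, and put

$$\hat R(k)=n^{-1}\sum_{t=1}^{n-|k|}(X_t-\bar X)(X_{t+|k|}-\bar X).$$

Given an order $p$, the Yule–Walker estimate $\hat\phi=(\hat\phi_1,\dots,\hat\phi_p)$ solves $\sum_{j=0}^p\hat\phi_j\hat R(i-j)=0$ for $1\le i\le p$, where $\hat\phi_0=1$. Put $\hat\Phi(z)=\sum_{j\le p}\hat\phi_jz^j$ and $\hat\Psi(z)=1/\hat\Phi(z)=\sum\hat\psi_jz^j$.

Centre the $N=n-p$ residuals $\sum_j\hat\phi_j(X_{t-j}-\bar X)$, $p<t\le n$, at their average. Call the results $\tilde\varepsilon_t$ and their empirical distribution $\hat F$. The bootstrap process is

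$$X_t^*=\bar X+\sum_{j\ge0}\hat\psi_j\varepsilon^*_{t-j},\qquad \varepsilon_t^*\ \text{i.i.d.}\sim\hat F. \tag{2.2}$$

This is the stationary solution of the fitted recursion, as in Bühlmann (1997, Section 2). We write $\mathbb P^*$, $\mathrm E^*$ and $\mathrm{var}^*$ for operations conditional on the data.

## 3. Main results

### 3.1. ASSUMPTIONS

**Assumption A1.** *The $\varepsilon_t$ are i.i.d. with distribution $F$ and characteristic function $\chi$, and $\mathrm E\varepsilon_t=0$, $0<\mathrm E\varepsilon_t^4<\infty$.*

**Assumption A2.** *$\Psi$ has no zero in $|z|\le1$, and $\sum j|\psi_j|<\infty$.*

**Assumption A3.** *$F$ has a density $f$ of finite total variation $V$.*

By Wiener's theorem, A2 gives $\sum j|\phi_j|<\infty$. Assumption A3 gives

$$f\le V,\qquad |\chi(u)|\le V/|u|,\qquad \int|f(y+x)-f(y)|\,dy\le V|x|.$$

The next assumption is not needed for Theorem 3.1.

**Assumption A4.** *For some $\beta\ge1$ and some integer $q$ with $(q-1)\beta\ge4$, we have $|\chi(u)|\le C(1+|u|)^{-\beta}$, and at least $q$ of $\psi_0,\psi_1,\dots$ are non-zero.*

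Under A3, this holds as soon as five coefficients are non-zero. For normal, finite normal mixture or Student innovations, it only excludes white noise.

**Assumption B.** *The order $p$ may depend on the data. It satisfies $0\le p\le m$ for non-random integers $1\le m=o((n/\log n)^{1/4})$, and $\sum_{j>p}j|\phi_j|=o_P(1)$.*

We use the notation

$$\tau(p)=\sum_{j>p}|\phi_j|,\quad \rho_n=mn^{-1/2}+\tau(p),\quad \eta_n=\Big(\frac{m\log n}{n}\Big)^{1/2},\quad \delta_n=\eta_n^2\log n .$$

All limits are taken for a fixed process.

### 3.2. CONSISTENCY IN TOTAL VARIATION

Let $\Delta_n(0)=0$ and, with the supremum over Borel sets,

$$\Delta_n(k)=\sup_{A\subset\mathbb R^k}\big|\mathbb P^*[(X_1^*,\dots,X_k^*)\in A]-\mathbb P[(X_1,\dots,X_k)\in A]\big|.$$

We need the last fitted coefficient not to be abnormally small:

$$\mathbb P[\,|\hat\phi_p|\ge n^{-0.51}]\to1. \tag{3.1}$$

By Proposition 3.5, this is automatic for non-random divergent orders and for the AIC.

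**Theorem 3.1.** *Let A1–A3, B with $m\le n^{1/30}$, and (3.1) hold.*

(i) *With probability tending to one, the bootstrap law of $(X_1^*,\dots,X_p^*)$ has a density whenever $p\ge1$. Moreover,*

$$\Delta_n(p)=O_P\big(n^{-1/100}+p\,\tau(p)\big)=o_P(1).$$

(ii) *$\Delta_n(p+1)=1$ almost surely.*

Lemma 5.5 and Corollary 5.6 of Bühlmann (1997) give weak convergence in a fixed dimension. Here the metric is total variation, and the dimension is the largest possible.

*Remark.* The exponent $1/30$ is what our proof yields, and we do not claim that it is sharp. The theorem concerns the stationary process (2.2): a recursion started from fixed values has a discrete law after any finite number of steps.

### 3.3. THE MARGINAL DISTRIBUTION AND SAMPLE QUANTILES

Let $H$ and $H^*$ be the distribution functions of $X_t$ and $X_t^*$. Let $H_n$ and $H_n^*$ be the empirical distribution functions of the data and of $X_1^*,\dots,X_n^*$.

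**Theorem 3.2.** *Let A1–A4 and B hold. Then $H$ has three bounded continuous derivatives, and there are random functions $G=G_n$ such that*

$$\|H^*-G\|_\infty=O_P(\delta_n),\qquad \max_{i=0,1,2}\|G^{(i)}-H^{(i)}\|_\infty=O_P(\rho_n).$$

Since $\delta_n=o(n^{-0.7})$, the function $H^*$ has the correct slope and curvature on intervals of length $n^{-1/3}$.

For $0<\alpha<1$, let $\xi$, $\xi^*$, $\hat\xi_n$ and $\hat\xi_n^*$ be the lower $\alpha$-quantiles of $H$, $H^*$, $H_n$ and $H_n^*$.

**Theorem 3.3.** *Let A1–A4 and B hold, and let $H'(\xi)>0$. Suppose that non-random integers $\ell=\ell(n)\ge m\log^2n$ satisfy $\sum_{j>\ell}j|\psi_j|\le n^{-2}$ for large $n$, and that*

$$\epsilon_n:=\ell^5\{n^{-1/2}+\tau(p)\}=o_P(1).$$

*Then*

$$\sup_x\big|\mathbb P^*[n^{1/2}(\hat\xi_n^*-\xi^*)\le x]-\mathbb P[n^{1/2}(\hat\xi_n-\xi)\le x]\big|=O_P(\epsilon_n),$$

$$n\,\mathrm{var}^*(\hat\xi_n^*)-n\,\mathrm{var}(\hat\xi_n)=O_P(\epsilon_n).$$

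### 3.4. BOOTSTRAP FOR A CLASS OF CUBE-ROOT ESTIMATORS

Let $\Theta\subset\mathbb R^d$ be compact, and let $c_i$ and $a_i$ be twice continuously differentiable functions on $\mathbb R^d$. For a bounded function $D$, put

$$Q(\theta;D)=c_0(\theta)+\sum_{i=1}^rc_i(\theta)D(a_i(\theta)).$$

Let $\hat\theta_n$, $\hat\theta_n^*$ and $\theta^*$ be measurable points at which $Q(\cdot;H_n)$, $Q(\cdot;H_n^*)$ and $Q(\cdot;H^*)$ come within $1/n$ of their suprema over $\Theta$.

**Assumption C.** *$Q(\cdot;H)$ has a unique maximizer $\theta_0$. It is interior to $\Theta$, and the Hessian $-\Sigma$ there is negative definite. The points $a_i(\theta_0)$ are distinct. With $\sigma_i=c_i(\theta_0)H'(a_i(\theta_0))^{1/2}$ and $g_i=\nabla a_i(\theta_0)$, the vectors $\sigma_ig_i$ span $\mathbb R^d$.*

**Theorem 3.4.** *Let A1–A4, B and C hold. For independent two-sided standard Brownian motions $\mathbb B_i$, put*

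$$w_\infty=\arg\max_w\Big\{-\tfrac12w^{\mathrm T}\Sigma w+\sum_{i=1}^r\sigma_i\mathbb B_i(g_i^{\mathrm T}w)\Big\}.$$

*Then $n^{1/3}(\hat\theta_n-\theta_0)\xrightarrow{d}w_\infty$, and $n^{1/3}(\hat\theta_n^*-\theta^*)\xrightarrow{d^*}w_\infty$ in probability.*

### 3.5. CHOICE OF THE ORDER $p$

Let $\hat\sigma_k^2$ be the Yule–Walker innovation variance at order $k$. The AIC order minimizes $n\log\hat\sigma_k^2+2k$ over $0\le k\le m$.

**Proposition 3.5.** *Let A1 and A2 hold, and let $m\to\infty$ with $m=o((n/\log n)^{1/4})$. If $p=m$, or if $p$ is the AIC order, then B and (3.1) hold, and $\tau(p)=O_P(mn^{-1/2}+\tau(m))$.*

## 4. Examples

**Data-dependent functions.** Theorem 3.1 applies to the expectation of any function of $p$ consecutive values that is bounded by one, even if the function depends on the data. Consider a forecasting rule that uses at most $p-1$ lags and was trained on the same sample. Its expected bounded loss on an independent series is estimated consistently by the sieve bootstrap. This remains true if the rule interpolates the sample.

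**White noise.** For independent data, using the true coefficients would give a discrete bootstrap law. With estimated coefficients and non-random $p\to\infty$, Theorem 3.1 applies. Theorems 3.2–3.4 do not apply, because A4 fails.

**The median.** Take an ARMA process satisfying A1–A4, with positive density at its median, and use the AIC with $m=\lceil\log^2n\rceil$. With $\ell=\lceil m\log^2n\rceil$, Theorem 3.3 gives the error $O_P(n^{-1/2}\log^{22}n)$. This covers the linear models (M1), (M2), (M3) and (M3′) simulated by Bühlmann (1997), but not his threshold models.

If only $\sum j^r|\psi_j|<\infty$ for some $r\ge24$, the choices $m=\lceil n^{1/(2r)}\rceil$ and $\ell=\lceil n^{2/(r-1)}\rceil$ give $O_P(n^{-1/2+11/(r-1)})$.

**Modal intervals.** The mode estimator of Chernoff (1964), with fixed half-width $a$, corresponds to $Q(\theta;D)=D(\theta+a)-D(\theta-a)$. The excess mass interval at level $\lambda$ corresponds to $Q(\theta;D)=D(\theta_2)-D(\theta_1)-\lambda(\theta_2-\theta_1)$.

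## 5. Structural properties of the sieve bootstrap and proofs

The positive constants $C$ and $c$ do not depend on $n$, which is assumed large. "With high probability" means with probability tending to one. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ of a power series are those of its coefficients. Put $\mathscr F_t=\sigma(\varepsilon_s:s\le t)$ and $W_t=\tilde\varepsilon_t-\varepsilon_t$.

We use Esseen's inequality in the following form (Petrov 1975, Chapter V). Let $D_1$ be a distribution function, and let $D_2$ be a Lipschitz function of bounded variation with the same limits at $\pm\infty$. If $d_1$ and $d_2$ are their Fourier–Stieltjes transforms, then for every cut-off $T>0$,

$$\|D_1-D_2\|_\infty\le C\int_{-T}^T\frac{|d_1(u)-d_2(u)|}{|u|}\,du+C\,\frac{\mathrm{Lip}(D_2)}T .$$

### 5.1. AUTOREGRESSIVE APPROXIMATION

The first lemma collects standard estimates (cf. Berk 1974) in a form that allows a random order.

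**Lemma 5.1.** *Under A1, A2 and B, we have $\sum j|\hat\psi_j-\psi_j|=o_P(1)$ and*

$$\|\hat\Phi-\Phi\|_1+\|\hat\Psi-\Psi\|_1+|\bar X-\mu|+\Big(N^{-1}\sum_{t>p}W_t^4\Big)^{1/4}=O_P(\rho_n).$$

*Proof.* For linear processes $Y_t$ and $Y_t'$ in the $\varepsilon_t$, with coefficients $b$ and $b'$, Minkowski's inequality gives

$$\mathrm{var}\Big(\sum_{t=1}^nY_tY_t'\Big)\le Cn\|b\|_1^2\|b'\|_1^2. \tag{5.1}$$

Together with $\mathrm E(\sum_{t\le k}(X_t-\mu))^4\le Ck^2$, this gives $\mathrm E\{\hat R(k)-R(k)\}^2\le C/n$. On $|k|\le m$, the sequence $\hat R-R$ thus has $\ell^2$ norm $O_P((m/n)^{1/2})$ and $\ell^1$ norm $O_P(mn^{-1/2})$. The latter bounds the operator norm of $\hat\Gamma_p-\Gamma_p$, where $\Gamma_p=[R(i-j)]_{i,j=1}^p$ and $\hat\Gamma_p$ is its sample version. By A2, the inverses $\Gamma_p^{-1}$ are uniformly bounded.

Let $\Phi_p(z)=\sum\phi_{j,p}z^j$ solve the theoretical Yule–Walker equations. Then

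$$(\hat\phi_j-\phi_{j,p})_{j=1}^p=-\hat\Gamma_p^{-1}d,\qquad d_i=\sum_{j=0}^p\phi_{j,p}\{\hat R(i-j)-R(i-j)\}. \tag{5.2}$$

The inequality of Baxter (1962) gives $\|\Phi_p-\Phi\|_1\le C\tau(p)$. Small orders are absorbed into $C$, since $\Phi_p=\Phi$ when $\tau(p)=0$. Hence $\|d\|_2=O_P((m/n)^{1/2})$, and the bound for $\hat\Phi$ follows. Also,

$$\sum j|\hat\phi_j-\phi_j|\le p\|\hat\Phi-\Phi\|_1+\sum_{j>p}j|\phi_j|=o_P(1).$$

Inversion is locally Lipschitz in the Banach algebras with weights $1$ and $1+j$. This gives both claims about $\hat\Psi$.

Finally, let $W_t^0=\sum_{j\ge1}(\hat\phi_j-\phi_j)(X_{t-j}-\mu)$. Then $W_t$ is $W_t^0$ minus the averages of $W_t^0$ and of $\varepsilon_t$. The latter average is $O_P(n^{-1/2})$. Apply Minkowski's inequality to $W_t^0$ in the empirical fourth-moment norm. The terms $j\le m$ contribute $O_P(1)\|\hat\Phi-\Phi\|_1$, and the others contribute $O_P(\tau(m))$. □

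Fix $C_0>\max(\|\Phi\|_1,\|\Psi\|_1)$. For $a\in\mathbb R^p$, put $a_0=1$ and $\Phi_a(z)=\sum_{j\le p}a_jz^j$. Define

$$\mathcal A_p=\{a:\ \|\Phi_a\|_1\le C_0,\ \|1/\Phi_a\|_1\le C_0\}.$$

By Lemma 5.1, $\hat\phi\in\mathcal A_p$ with high probability. For $\zeta=(\zeta_0,\dots,\zeta_{p-1})$, define $u_j=u_j(a,\zeta)$ and $M_j$ by

$$\sum_{j\ge0}u_jz^j=\frac{\sum_i\zeta_iz^i}{\Phi_a(z)},\qquad M_j=\Big(\sum_{i\ge j}u_i^2\Big)^{1/2}.$$

When $a=\hat\phi$, the $u_j$ are the coefficients of the innovations in $\sum_i\zeta_iX^*_{-i}$. They satisfy

$$\sum_{i=0}^pa_iu_{j-i}=0\qquad(j\ge p). \tag{5.3}$$

**Lemma 5.2.** *For $p\ge1$ and $a\in\mathcal A_p$, with $a_p\ne0$ in (ii) and (iii):*

(i) $M_{j+k}\le Ce^{-ck/p}\|(u_j,\dots,u_{j+p-1})\|_2\le Ce^{-ck/p}M_j$;

(ii) $\|\zeta\|_2\le C_0M_0$ *and* $M_j\le2C_0M_{j+1}/|a_p|$;

(iii) *the set $\{\zeta:M_j\le U\}$ has volume at most $(2U)^p|a_p|^{-j}$.*

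*Proof.* By (5.3), $\Phi_a(z)\sum_ku_{j+k}z^k$ is a polynomial of degree less than $p$. Its $\ell^2$ norm is at most $C_0\|(u_j,\dots,u_{j+p-1})\|_2$. For small $c$ and $|z|\le e^{c/p}$,

$$|\Phi_a(z)|\ge C_0^{-1}-C_0(e^c-1)\ge(2C_0)^{-1}.$$

Parseval's identity on $|z|=e^{c/p}$ gives (i).

Part (ii) follows from the definition of $u$ and from solving (5.3) for its earliest term.

For (iii), the map $\zeta\mapsto(u_0,\dots,u_{p-1})$ has determinant one. Each shift of this window has determinant $\pm a_p$. □

The next lemma shows that the fitted recursion has no solution that nearly vanishes at many indices.

**Lemma 5.3.** *Let A1–A3 and B hold with $m=\lceil n^{1/30}\rceil$, and put $\Lambda=300m^3$. With high probability, the following holds whenever $p\ge1$, for $a=\hat\phi$ and every $\zeta$. Among any $10p$ consecutive indices, fewer than $p$ satisfy $|u_j|<e^{-\Lambda}M_j$.*

*Proof.* We first show that a non-zero polynomial $\Pi(X_1,\dots,X_n)$, with integer coefficients and degree at most $D$, satisfies

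$$\mathrm E|\Pi|^{-1/(2D)}\le1+4V. \tag{5.4}$$

Write $\Pi=\Pi_1\prod_{i=1}^r(X_n-z_i)$. Here $\Pi_1$ is a non-zero integer polynomial of degree at most $D-r$ in the earlier variables, and the complex roots $z_i$ depend only on those variables. The conditional density of $X_n$ is at most $V$, so $\mathrm E[|X_n-z_i|^{-1/2}\mid\mathscr F_{n-1}]\le1+4V$. Hölder's inequality gives

$$\mathrm E\Big[\prod_i|X_n-z_i|^{-1/(2D)}\Bigm|\mathscr F_{n-1}\Big]\le(1+4V)^{r/D}.$$

Repeat this with $\Pi_1$. The process ends at a non-zero integer, which proves (5.4).

Now fix $1\le p\le m$. On a window of $10p$ indices, (5.3) is a system of $9p$ linear equations. For a set $I$ of $p$ positions in the window, let $D_I(a)$ be the determinant obtained by deleting the columns in $I$. It is an integer polynomial of degree at most $9p$.

This polynomial is not identically zero. Indeed, take $\Phi_a(z)=\prod(1-\lambda_iz)$ with distinct $\lambda_i>0$. A non-zero solution $\sum c_i\lambda_i^j$ then has at most $p-1$ real zeros, so it cannot vanish on $I$.

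The entries of $n^3\hat\Gamma_p$, and $n^3\hat R(p)$, are integer quadratic forms in the data. By Cramer's rule,

$$\Pi_I=\det(n^3\hat\Gamma_p)^{9p}D_I(\hat\phi)$$

is an integer polynomial of degree at most $18m^2$. To see that it is non-zero, let $\mathbf e_i$ denote the unit vectors and consider the data vector $\mathbf e_1-\mathbf e_n$. There the derivative of $\hat\phi$ in the direction $\mathbf e_{1+k}-\mathbf e_{\lfloor n/2\rfloor}$ is $-\mathbf e_k/2$, for $1\le k\le p$. The range of $\hat\phi$ therefore contains an open set.

By (5.4) and Markov's inequality, $\mathbb P[|\Pi_I|\le e^{-288m^3}]\le Ce^{-8m}$. There are at most $m2^{10m}$ pairs $(p,I)$. Also $\det(n^3\hat\Gamma_p)\le n^{4m}$ when $\hat R(0)\le n$. So, with high probability and for all pairs at once,

$$|D_I(\hat\phi)|\ge e^{-288m^3}n^{-36m^2}.$$

The matrix of the system has operator norm at most $C_0$. Solving for the coordinates outside $I$ gives

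$$\|u_{I^c}\|_2\le C_0^{9p}\|u_I\|_2/|D_I(\hat\phi)|.$$

If the window starts at $i$, Lemma 5.2(i) now yields $M_i\le e^\Lambda\max_{j\in I}|u_j|$. Since $M_j\le M_i$ on the window, the lemma follows. □

### 5.2. PROPERTIES OF THE RESAMPLED INNOVATIONS

Let $\hat\chi$ be the characteristic function of $\hat F$. We compare $\hat F$ with the continuous distribution

$$\bar F=N^{-1}\sum_{t>p}F(\cdot-W_t).$$

Its density has variation at most $V$, and its characteristic function satisfies $|\bar\chi|\le|\chi|$. By Lemma 5.1, the fourth moments of $\hat F$ and $\bar F$ are at most $C$ with high probability.

For $a\in\mathcal A_p$, put

$$e_t(a)=\sum_{j=0}^pa_j(X_{t-j}-\mu),\qquad \chi_a(u)=N^{-1}\sum_{t>p}e^{iue_t(a)}.$$

For fixed $a$, the difference $e_t(a)-\varepsilon_t$ is $\mathscr F_{t-1}$-measurable. Moreover, $\tilde\varepsilon_t-e_t(\hat\phi)$ does not depend on $t$, so $|\hat\chi|=|\chi_{\hat\phi}|$. When passing to nets below, we use the high-probability event $\max_{1\le t\le n}(|X_t-\mu|+|\varepsilon_t|)\le n$.

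**Lemma 5.4.** *Let A1–A3 and B hold. With high probability,*

$$\sup_{|u|\le n^3}|\hat\chi(u)-\bar\chi(u)|\le C\eta_n.$$

*Furthermore, $\|\hat F-F\|_\infty=O_P(\eta_n\log n+\rho_n)$ and $\int|\hat F-F|=O_P(\rho_n)$.*

*Proof.* The quantity $|\hat\chi(u)-\bar\chi(u)|$ is the modulus at $a=\hat\phi$ of

$$N^{-1}\sum_{t>p}e^{iu\{e_t(a)-\varepsilon_t\}}\{e^{iu\varepsilon_t}-\chi(u)\}.$$

For fixed $(p,a,u)$ this is an average of bounded martingale differences. By Azuma's inequality, its modulus exceeds $x$ with probability at most $4e^{-cnx^2}$. It is $n^5$-Lipschitz in $(a,u)$. A union bound over $p\le m$ and an $n^{-6}$-net with $n^{Cm}$ points proves the first claim.

Near zero we also have $|\hat\chi(u)-\bar\chi(u)|\le C|u|$. Esseen's inequality with cut-off $n$ gives $\|\hat F-\bar F\|_\infty\le C\eta_n\log n$. In addition, $\|\bar F-F\|_\infty\le VN^{-1}\sum|W_t|$.

Finally, let $F_N$ be the empirical distribution of $\varepsilon_{p+1},\dots,\varepsilon_n$. Then $\int|\hat F-F_N|\le N^{-1}\sum|W_t|$. Since $\int\{F(1-F)\}^{1/2}<\infty$, we also have $\int|F_N-F|=O_P(n^{-1/2}+m/n)$. □

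The function $\hat\chi$ is almost periodic, so it returns close to one at arbitrarily high frequencies. We show that no solution of the recursion meets such frequencies on many scales. The tool is a Riesz product (Zygmund 1959), used as in the lemma of Chang (2002).

**Lemma 5.5.** *Let A1–A3 hold and let $m=\lceil n^{1/30}\rceil$. With high probability, the following holds for all $1\le p\le m$, all integers $L\ge m$, all $a\in\mathcal A_p$ and all $\|\zeta\|_2\le e^L$. The set*

$$\{\log|u_j|:\ j<L,\ |u_j|\ge n^2,\ |\chi_a(u_j)|>n^{-2/5}\}$$

*can be covered by at most $10^3mLn^{-1/5}$ intervals of length $2\log n$.*

*Proof.* Put $\eta=n^{-2/5}$ and $\lambda=\eta/6$. Fix phases $\vartheta_i$ and frequencies $w_1,\dots,w_r$ with $|w_1|\ge n$ and $|w_{i+1}|\ge n|w_i|$. Let

$$\mathcal R_t=\prod_{i=1}^r\{1+\lambda\cos(w_ie_t(a)+\vartheta_i)\}.$$

Expand this product into exponentials. The terms whose largest index is $i$ have total coefficient mass at most $2^{i-1}$, and their frequencies have modulus at least $n^i/2$. Since $|\chi(u)|\le V/|u|$, we get $\mathrm E[\mathcal R_t\mid\mathscr F_{t-1}]\le1+C/n$. Hence $\mathrm E\prod_t\mathcal R_t\le C$.

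For $|x|\le1$ we have $\log(1+\lambda x)\ge\lambda x-\lambda^2$. Markov's inequality therefore gives

$$\mathbb P\big[\mathrm{Re}\{e^{i\vartheta_k}\chi_a(w_k)\}\ge\eta/3\text{ for all }k\le r\big]\le Ce^{-Nr\eta^2/36}. \tag{5.5}$$

Fix $p$ and $L$, and let $r=\lceil10^3mLn^{-1/5}\rceil$. Suppose that the assertion fails at some $(a,\zeta)$. Covering greedily from the left, we find $r$ indices as in the statement whose values $|u_j|$ have successive ratios at least $n^2$.

Move $(a,\zeta)$ to the nearest point of an $e^{-3L}$-net of the parameter set, using the $\ell^1$ norm for $a$ and the $\ell^2$ norm for $\zeta$. The net has at most $e^{8mL}$ points. Each $u_j$ changes by at most $Ce^{-2L}$, and each $\chi_a(u_j)$ by at most $Cne^{-2L}\le\eta/2$. At the net point, the event in (5.5) thus occurs for some phases that are multiples of $\pi/2$.

There are at most $2^L4^L$ choices of indices and phases. The probability of failure is therefore at most

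$$Ce^{11mL}e^{-Nr\eta^2/36}\le Ce^{-2mL}.$$

Sum over $p\le m$ and $L\ge m$. □

### 5.3. PROOFS OF MAIN RESULTS

**Proof of Theorem 3.1.** The sum $\sum_j\hat\phi_j(X^*_{p+1-j}-\bar X)$ takes at most $N$ values. So the bootstrap law in dimension $p+1$ is carried by finitely many hyperplanes. The true law has a density, which proves (ii).

For (i), enlarge the bound in B to $m=\lceil n^{1/30}\rceil$. Fix data for which $p\ge1$, $b:=|\hat\phi_p|\ge n^{-0.51}$, and the high-probability conclusions above hold.

For $0\le k\le\infty$, let $\nu_k$ be the law of $(Y_0,Y_{-1},\dots,Y_{1-p})$, where $Y_t=\sum_j\hat\psi_je_{t-j}$. Here the $e_{-j}$ are independent, with law $\hat F$ for $j<k$ and law $\bar F$ for $j\ge k$. Up to a shift by $\bar X$ and the order of the coordinates, $\nu_\infty$ is the bootstrap law. With $u_j=u_j(\hat\phi,\zeta)$, the characteristic function of $\nu_k$ is

$$\hat\nu_k(\zeta)=\prod_{j<k}\hat\chi(u_j)\prod_{j\ge k}\bar\chi(u_j). \tag{5.6}$$

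*Step 1: $\nu_0$ is close to the true law.* Take independent variables $\varepsilon_t'\sim F$ and $w_t$, the latter drawn from the empirical distribution of the $W_t$. Put

$$Z_t=\bar X+\sum_j\hat\psi_j(\varepsilon'_{t-j}+w_{t-j}),\qquad X_t'=\mu+\sum_j\psi_j\varepsilon'_{t-j}.$$

Then $(Z_p-\bar X,\dots,Z_1-\bar X)$ has law $\nu_0$. By Lemma 5.1, $\mathrm E^*|Z_t-X_t'|=O_P(\rho_n)$.

Condition on all $w_t$ and on $\varepsilon_s'$ for $s\le0$. From time one onwards, both processes have transition densities that are translates of $f$. At the common history $X_1',\dots,X_{t-1}'$, the two locations differ by

$$(\bar X-\mu)\hat\Phi(1)+w_t-\sum_{j\ge1}(\hat\phi_j-\phi_j)(X'_{t-j}-\mu)-\sum_{j\ge t}\hat\phi_j(Z_{t-j}-X'_{t-j}).$$

The mean absolute value of this is $O_P(\rho_n)$, uniformly in $t$. Summing the distances between the $p$ transitions gives

$$\|\mathcal L^*(Z_1,\dots,Z_p)-\mathcal L(X_1,\dots,X_p)\|_{TV}=O_P(p\rho_n). \tag{5.7}$$

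*Step 2: one discrete innovation.* Under $\nu_0$ and $\nu_1$, the vector $\mathbf Y=(Y_{-1},\dots,Y_{1-p})$ has the same law. Given $\mathbf Y$, the remaining coordinate is a known translate of $e_0-\hat\phi_pY_{-p}$. The discarded value $Y_{-p}$ thus acts as a kernel with bandwidth $b$.

Let $\kappa$ be the conditional density of $Y_{-p}$ given $\mathbf Y$, and let $v$ be its total variation. Shift $Y_{-p}$ by $x$, holding $\mathbf Y$ and the earlier past fixed. This shifts $e_{-p+j}$ by $\hat\phi_jx$ for $0\le j<p$. So it changes the joint density of $(Y_{-p},\mathbf Y)$ by at most $C_0V|x|$ in $L^1$. Dividing by $|x|$ and applying Fatou's lemma as $x\to0$ gives $\mathrm E^*v\le C_0V$.

Let $g$ be the difference between the conditional densities of $e_0-\hat\phi_pY_{-p}$ under the two laws. We have $\int\kappa^2\le v$, and the characteristic function of $\kappa$ is at most $v/|u|$ in modulus. Split Plancherel's integral at $|u|=n^3$ and use Lemma 5.4 to get

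$$\|g\|_{L^2}^2\le C\eta_n^2v/b+Cv^2/(b^2n^3).$$

For any $x>0$, the Cauchy–Schwarz and Chebyshev inequalities now give

$$\mathrm E^*\|g\|_{L^1}\le Cx^{1/2}\eta_nb^{-1/2}+Cx^{-2}.$$

Optimizing over $x$ yields $\|\nu_1-\nu_0\|_{TV}\le C(\eta_n^2/b)^{2/5}$.

For every $k$, the law $\nu_{k+1}$ is obtained from $\nu_k$ by one transition of the bootstrap recursion. A Markov transition does not increase total variation distance. Therefore

$$\|\nu_k-\nu_0\|_{TV}\le Ck(\eta_n^2/b)^{2/5}. \tag{5.8}$$

*Step 3: decay at all high frequencies.* Put $U=e^{2\Lambda}$, $J=m\Lambda$ and $s=s(\zeta)=\min\{j:M_j\le U\}$. We claim that

$$|\hat\nu_k(\zeta)|\le n^{-0.32s}\qquad\text{for }s\ge J\text{ and }0\le k\le\infty. \tag{5.9}$$

Call $j<s$ *active* if $|u_j|\ge e^{-\Lambda}M_j$. An active index has $|u_j|\ge e^\Lambda\ge n^2$. By Lemma 5.3, at least $0.9s-p$ indices are active.

Lemma 5.2(ii) gives $\|\zeta\|_2\le C_0Un^s\le n^{2s}$. So Lemma 5.5 applies with $L=\lceil2s\log n\rceil$. Suppose that $j$ is active and that $\log|u_j|$ lies in a given one of its covering intervals. Then $\log M_j$ lies in a corresponding interval of length $2\Lambda$. By Lemma 5.2(i), this happens for at most $Cm\Lambda$ indices.

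The number of active $j$ with $|\hat\chi(u_j)|>n^{-2/5}$ is therefore at most

$$Cm\Lambda\cdot mLn^{-1/5}\le Cs\,n^{-1/30}\log n.$$

Since $p\le s/\Lambda$, at least $0.8s$ active indices remain. At each of them, both $|\hat\chi(u_j)|$ and $|\bar\chi(u_j)|\le Vn^{-2}$ are at most $n^{-2/5}$. Now (5.6) gives (5.9).

*Step 4: conclusion.* Note that $(2U)^p\le e^{3J}$. By (5.9) and Lemma 5.2(iii),

$$\int_{s(\zeta)\ge J}|\hat\nu_k|^2\,d\zeta\le e^{3J}\sum_{s\ge J}n^{0.51s-0.64s}\le n^{-J/10}.$$

The set $\{s(\zeta)<J\}$ has volume at most $n^J$, and $M_J\le U$ on it. Take $K=\lceil C_1mJ\log n\rceil$ with $C_1$ large. On this set, Lemma 5.2(i) gives

$$|\hat\nu_\infty-\hat\nu_K|\le C\sum_{j\ge K}|u_j|\le CmUe^{-c(K-J)/m}\le n^{-J}.$$

By Plancherel's theorem, $\nu_\infty$ and $\nu_K$ have square-integrable densities, at $L^2$ distance at most $Cn^{-J/20}$. Use the Cauchy–Schwarz inequality on $[-n,n]^p$ and Chebyshev's inequality outside it:

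$$\|\nu_\infty-\nu_K\|_{TV}\le C(2n)^{m/2}n^{-J/20}+Cmn^{-2}\le n^{-1}.$$

Finally, $K=O(m^5\log n)$. So (5.8) gives

$$\|\nu_K-\nu_0\|_{TV}\le Cm^{5.4}n^{-0.196}(\log n)^{1.4}=o(n^{-1/100}).$$

Together with (5.7), this proves (i). □

**Proof of Theorem 3.2.** Let $\varphi$ and $\varphi^*$ be the characteristic functions of $H$ and $H^*$. By A4, $|\varphi(u)|\le C(1+|u|)^{-5}$, which gives the smoothness of $H$.

Fix $q$ indices with $\psi_j\ne0$, including $j=0$. By Lemmas 5.1 and 5.4, with high probability each of them satisfies

$$|\hat\chi(\hat\psi_ju)|+|\chi(\psi_ju)|\le\omega(u):=C\{(1+|u|)^{-\beta}+\eta_n\}\qquad(|u|\le n). \tag{5.10}$$

Put $T=\eta_n^{-1/\beta}$. Telescope the infinite products that define $\varphi^*$ and $\varphi$. Each term retains at least $q-1$ of the factors in (5.10). Also,

$$|\hat\chi(\hat\psi_ju)-\chi(\psi_ju)|\le|u|\Big\{|\hat\psi_j|\int|\hat F-F|+C|\hat\psi_j-\psi_j|\Big\}.$$

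Hence, uniformly in $|u|\le2T$,

$$|\varphi^*(u)-\varphi(u)|\le O_P(\rho_n)\,|u|(1+|u|)^{-4}. \tag{5.11}$$

For $T\le|u|\le n$, (5.10) and $q\ge2$ give $|\varphi^*(u)|+|\varphi(u)|\le C\eta_n^2$.

Let $\mathcal K$ be a smooth even function with values in $[0,1]$, equal to one on $[-1,1]$ and zero outside $[-2,2]$. Let $k_T$ have Fourier transform $\mathcal K(\cdot/T)$. Define

$$G=H+(H^*-H)*k_T.$$

Fourier inversion and (5.11) give the bounds on $G^{(i)}-H^{(i)}$. The transform of $H^*-G$ vanishes for $|u|\le T$ and is at most $C\eta_n^2$ for $|u|\le n$. Esseen's inequality with cut-off $n$ gives $\|H^*-G\|_\infty\le C\delta_n$ with high probability. □

**Proof of Theorem 3.3.** Put $\gamma_n=n^{-1/2}+\tau(p)$, so that $\rho_n+\eta_n\log n+n^{1/2}\delta_n\le C\ell\gamma_n$. We use the following consequence of $f\le V$. If $\varepsilon\sim F$ is independent of $(S,S')$, then

$$\mathbb P[1_{\{\varepsilon+S\le0\}}\ne1_{\{\varepsilon+S'\le0\}}]\le V\,\mathrm E|S-S'|. \tag{5.12}$$

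*The limiting variance.* Let $r_k=\mathrm{cov}(1_{\{X_0\le\xi\}},1_{\{X_k\le\xi\}})$ and $\varsigma^2=\sum_{k\in\mathbb Z}r_k$. By (5.12), $|r_k|\le C\sum_{j\ge k}|\psi_j|$ for $k\ge1$. The hypotheses force $\ell=o(n^{1/10})$, and hence $\sum_{j>k}j|\psi_j|=O(k^{-20})$. Thus $\sum|kr_k|<\infty$.

We have $\varsigma>0$. Otherwise the partial sums of $1_{\{X_t\le\xi\}}-\alpha$ would have bounded variance. This sequence would then equal $g_{t+1}-g_t$, for a stationary function $g_t$ of the innovations (Leonov 1961). So $e^{2\pi ig_0}$ would be an eigenfunction of the shift with eigenvalue $e^{-2\pi i\alpha}\ne1$. This is impossible for an i.i.d. sequence.

*Truncation.* The sequence $Y_t=\bar X+\sum_{j\le\ell}\hat\psi_j\varepsilon^*_{t-j}$ is $\ell$-dependent. By Lemma 5.2(i), $\sum_{j>\ell}|\hat\psi_j|\le n^{-2}$ with high probability. Then

$$\mathrm E^*\max_{1\le t\le n}|X_t^*-Y_t|^2\le Cn^{-3}. \tag{5.13}$$

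In particular, the distribution function of $Y_t$ is also within $O_P(\delta_n)$ of $G$.

Let $\xi_G$ be the solution of $G=\alpha$ near $\xi$. Theorem 3.2 gives $\xi_G-\xi=O_P(\rho_n)$ and $\xi^*-\xi_G=O_P(\delta_n)$. For $x=\xi_G+zn^{-1/2}$, uniformly in $|z|\le\ell$,

$$n^{1/2}\{\mathbb P^*[Y_t\le x]-\alpha\}=H'(\xi)z+O_P(\ell^2\gamma_n). \tag{5.14}$$

*The bootstrap variance.* For $0\le k\le\ell$, the event $\{Y_0\le x,Y_k\le x\}$ involves at most $2\ell+1$ innovations. As a condition on any one of them, it is an interval. Replacing their law by $F$, one at a time, changes its probability by at most $2(2\ell+1)\|\hat F-F\|_\infty$.

Next replace $\bar X$, the coefficients and $x$ by their true counterparts. Since $\hat\psi_0=\psi_0=1$, (5.12) bounds the cost by $O_P(\ell\gamma_n)$. Each covariance is therefore within $O_P(\ell^2\gamma_n)$ of $r_k$, and

$$n^{-1}\mathrm{var}^*\Big(\sum_{t=1}^n1_{\{Y_t\le x\}}\Big)=\varsigma^2+O_P(\ell^3\gamma_n). \tag{5.15}$$

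*Normal approximation.* A sum of centred $\ell$-dependent variables with total variance one has Kolmogorov distance from $\mathcal N(0,1)$ at most $75(10\ell+1)^2$ times the sum of their third absolute moments (Chen and Shao 2004, Theorem 2.6). Here this bound is $O_P(\ell^2n^{-1/2})$.

Let $\hat\xi^Y$ be the sample quantile of the $Y_t$, and put $Z=n^{1/2}(\hat\xi^Y-\xi_G)$. Then $Z\le z$ exactly when $\sum_t1_{\{Y_t\le x\}}\ge n\alpha$. By (5.14) and (5.15), the distribution function of $Z$ is within $O_P(\ell^3\gamma_n)$ of that of $\mathcal N(0,\varsigma^2/H'(\xi)^2)$ on $[-\ell,\ell]$.

Split the sum into $\ell+1$ sums of independent terms. Hoeffding's inequality and (5.14) give $\mathbb P^*[|Z|>\ell]\le C\ell e^{-c\ell}\le n^{-10}$ with high probability. Since $\mathrm E^*Z^4\le Cn^3$, this tail contributes $O(n^{-3})$ to the first two moments. Integrating over $[-\ell,\ell]$ gives

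$$\mathrm{var}^*Z=\varsigma^2/H'(\xi)^2+O_P(\ell^5\gamma_n).$$

By (5.13), replacing $Y_t$ by $X_t^*$ changes $Z$ by $O(n^{-1})$ in $L^2$. Centring at $\xi^*$ shifts it by $O_P(\ell\gamma_n)$. Both approximations therefore hold for $n^{1/2}(\hat\xi_n^*-\xi^*)$.

The same argument, with $F,\Psi,\mu,H$ in place of $\hat F,\hat\Psi,\bar X,G$, gives them for $n^{1/2}(\hat\xi_n-\xi)$. □

**Proof of Theorem 3.4.** By passing to subsequences, we may fix data along which the high-probability bounds above hold and the $o_P(1)$ terms vanish.

By Theorem 3.2 and C, the function $Q(\cdot;G)$ has a unique maximizer $\theta_G\to\theta_0$, and

$$Q(\theta;G)-Q(\theta_G;G)\le-c|\theta-\theta_G|^2\qquad(\theta\in\Theta). \tag{5.16}$$

Hence $|\theta^*-\theta_G|^2\le C\delta_n=o(n^{-2/3})$. It suffices to study $n^{1/3}(\hat\theta_n^*-\theta_G)$.

*The predictable part.* Put $S_t=X_t^*-\varepsilon_t^*$ and $A(x)=n^{-1}\sum_{t=1}^n\hat F(x-S_t)$. The transform of $A-H^*$ is $\hat\chi(u)D(u)$, where

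$$D(u)=n^{-1}\sum_t(e^{iuS_t}-\mathrm E^*e^{iuS_t}).$$

Decomposing each summand into martingale differences gives

$$(\mathrm E^*|D(u)|^2)^{1/2}\le n^{-1/2}\sum_{k\ge1}\min(1,C|u\hat\psi_k|)\prod_{1\le j<k}|\hat\chi(\hat\psi_ju)|.$$

For all $k$ beyond a fixed index, the product is at most $\omega(u)$, by (5.10). Since $\sum k|\hat\psi_k|\le C$, the minima sum to at most $C\min(|u|,|u|^{1/2})$. Thus

$$\mathrm E^*|D(u)|\le Cn^{-1/2}\min(1,|u|)\qquad(|u|\le\eta_n^{-2}).$$

Put $G_1=(A-H^*)*k_T$, with $k_T$ as in the proof of Theorem 3.2. Recall that $|\hat\chi|\le\omega$ on this range. Fourier inversion, and Esseen's inequality with cut-off $\eta_n^{-2}$, give

$$\|G_1\|_\infty+\|G_1'\|_\infty=O_{P^*}(n^{-1/2}\log n),\qquad \|A-G-G_1\|_\infty=O_{P^*}(\delta_n). \tag{5.17}$$

*The martingale part.* Let $x_i=a_i(\theta_G)$ and

$$Z_i(v)=n^{2/3}\{(H_n^*-A)(x_i+n^{-1/3}v)-(H_n^*-A)(x_i)\}.$$

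The increment $Z_i(I)$ over an interval $I$ is a martingale sum with differences bounded by $n^{-1/3}$. Its predictable variance is at most $n^{1/3}A(x_i+n^{-1/3}I)$, where $A$ is viewed as a measure.

Because $\|\hat F-F\|_\infty\to0$, the conditional probabilities of these shrinking intervals tend to zero uniformly in $t$. By (5.17), the predictable covariances therefore converge to those of the independent processes $H'(a_i(\theta_0))^{1/2}\mathbb B_i$. The martingale central limit theorem gives convergence of the finite-dimensional distributions.

For tightness, consider dyadic intervals $I$ of length $2^{-j}$, for $0\le j\le j_n$, where $2^{-j_n}\asymp n^{-11/30}$. Recall that $\delta_n=o(n^{-0.7})$. By (5.17), there is an event $\Omega_n$ with $\mathbb P^*[\Omega_n]\to1$ on which all their predictable variances are at most $C2^{-j}$.

By Freedman (1975), a martingale with differences bounded by $b$ has modulus above $y$ and predictable variance at most $\sigma^2$ with probability at most $2\exp\{-y^2/(2\sigma^2+2by)\}$. If $v$ is the left endpoint of $I$ and $\lambda\ge1$, this gives

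$$\mathbb P^*\big[|Z_i(I)|>\lambda2^{-j/4}(1+|v|)^{1/2},\ \Omega_n\big]\le2\exp\{-c\lambda2^{j/2}(1+|v|)^{1/2}\}.$$

The sum over all these intervals tends to zero as $\lambda\to\infty$, uniformly in $n$. Within an interval $I$ of the finest level, monotonicity of $H_n^*$ and $A$ bounds the oscillation of $Z_i$ by $|Z_i(I)|+Cn^{-1/30}$. Dyadic chaining now gives asymptotic equicontinuity on compact sets, and

$$\sup_{v\in\mathbb R}|Z_i(v)|/(1+|v|)^{3/2}=O_{P^*}(1). \tag{5.18}$$

*The maximizer.* Put $\theta=\theta_G+n^{-1/3}w$. We have $(H_n^*-A)(x_i)=O_{P^*}(n^{-1/2})$. Together with (5.17), this gives, uniformly over $\Theta$,

$$\begin{aligned}n^{2/3}\{Q(\theta;H_n^*)-Q(\theta_G;H_n^*)\}={}&n^{2/3}\{Q(\theta;G)-Q(\theta_G;G)\}\\&+\sum_ic_i(\theta)Z_i\big(n^{1/3}\{a_i(\theta)-x_i\}\big)+o_{P^*}(1+|w|).\end{aligned}$$

By (5.16) and (5.18), the near-maximizers in $w$ are tight. The right-hand side converges weakly, uniformly on compact sets, to the process that defines $w_\infty$. That process is continuous and tends to $-\infty$. By C its increments are non-degenerate, so its maximizer is almost surely unique. Tight near-maximizers therefore converge in distribution to $w_\infty$ (Kim and Pollard 1990, Lemma 2.6 and Theorem 2.7).

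For the original sample, repeat the argument with $F,\Psi,\mu,H$ in place of $\hat F,\hat\Psi,\bar X,G$. □

**Proof of Proposition 3.5.** First let $p=m$. Only (3.1) needs proof. Let $h$ be the last column of $\Gamma_p^{-1}$. It is the reversed coefficient vector of $\Phi_{p-1}$, divided by the corresponding prediction variance. So $\|h\|_1=O(1)$, and $Y_t=\sum_ih_i(X_{t-i}-\mu)$ has variance $h_p\to1/\mathrm E\varepsilon_t^2$.

In (5.2), replacing $\hat\Gamma_p$ by $\Gamma_p$ costs $O_P(p^{3/2}/n)$. Removing the centring and end effects in $\hat R$ costs $O_P(p/n)$. Thus

$$n^{1/2}(\hat\phi_p-\phi_{p,p})=-n^{-1/2}\sum_{t=1}^nY_t\sum_{j=0}^p\phi_{j,p}(X_{t-j}-\mu)+o_P(1).$$

Both the inner sum and $\varepsilon_t$ are uncorrelated with $Y_t$. By (5.1) and Baxter's inequality, we may replace the inner sum by $\varepsilon_t$. The martingale central limit theorem then gives the limit $\mathcal N(0,1)$. Its variance condition follows from (5.1), and Lyapunov's condition from A1. Hence $\mathbb P[|\hat\phi_p|<n^{-0.51}]\to0$, whatever the values of $\phi_{p,p}$.

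Now let $p$ be the AIC order. If $p=0$, then $\hat\phi_p=1$. If $p\ge1$, compare with order $p-1$ and use $\hat\sigma_p^2=\hat\sigma_{p-1}^2(1-\hat\phi_p^2)$. This gives $\hat\phi_p^2\ge1-e^{-2/n}$, which implies (3.1).

Comparing with order $m$ gives $\hat\sigma_p^2-\hat\sigma_m^2=O_P(m/n)$. The left-hand side is the quadratic form of $\hat\Gamma_m$ at the difference of the two fitted coefficient vectors. Their $\ell^1$ distance is therefore $O_P(mn^{-1/2})$. Lemma 5.1 at order $m$ now yields

$$\tau(p)\le\|\hat\Phi-\Phi\|_1=O_P(mn^{-1/2}+\tau(m)).$$

Finally, $\sum_{j>p}j|\phi_j|\le m\tau(p)+\sum_{j>m}j|\phi_j|=o_P(1)$, which is B. □
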